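# Exact Step Bounds for $K$-Step Opacity and a Tractability Dichotomy for Strong Opacity with a Fixed Non-Secret Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-trees of Li, Hadjicostis and Li test $K$-step opacity at a cost that depends on how the states divide into secret and non-secret ones. This paper asks how much the non-secret states alone determine. For nondeterministic finite automata with $m\ge1$ non-secret and $\sigma\ge1$ secret states, $K$-step strong opacity coincides with infinite-step strong opacity once $K\ge 2^m-1$, whatever $\sigma$ is. For weak opacity the corresponding bound is $2^\sigma(2^m-1)$. Both bounds are attained for all $m$ and $\sigma$, by automata with linearly many events. We then fix the non-secret subautomaton and let the rest of the system be the input. Every such subautomaton has a computable critical horizon $\tau\le 2^m-1$: verifying $K$-step strong opacity is coNP-hard for each $K<\tau$ and takes polynomial time for each $K\ge\tau$. If only $m$ is fixed, the problem is PSPACE-complete for $K\le 2^m-2$ and polynomial for $K\ge 2^m-1$. Weak opacity has no such transition, since it is PSPACE-complete for every non-secret subautomaton and every $K$.

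## I. Introduction

A partially observed system is opaque when an intruder who knows its model cannot infer a secret from the observed events. Weak $K$-step and infinite-step opacity hide whether the state was secret at a given past instant [2], [3]. Their strong versions hide whether a secret state was visited at all during a past period [4], [5]. Below, a system has $n$ states, of which $\sigma$ are secret and $m$ are non-secret.

In [6], Yin and Lafortune show that $(2^n-2)$-step weak opacity implies infinite-step weak opacity. In [5], Ma, Yin and Li obtain the bound $n(2^n-1)$ for strong opacity. In [7], Han, Zhang and Li lower it to $|\hat X|2^m-1$, where $\hat X$ is the set of states reachable from secret states. Their definition agrees with ours when all events are observable. These are the best step bounds we know for the two notions.

In [7] and [8], algorithms are given whose running time is exponential in $n$ and independent of $K$. Infinite-step strong opacity can be checked with a subset construction on the non-secret states only [9], [10]. In [9], Zhang also treats a stronger $K$-step variant, in which the entire explaining run must avoid secrets. We recall a step bound exponential only in $m$ being stated for that different property. Hardness results for opacity go back to reductions from universality [11], and conditional time lower bounds appear in [12].

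In [1], Li, Hadjicostis and Li grow a tree of depth $K$ from every state estimate that mixes secret and non-secret states. Their complexity bound involves $m$ and $\sigma$ separately, through the number of roots. Moreover, their secret-unvisited trees look for explanations only among non-secret states. This suggests a question: *how much of the required depth, and of the cost of verification, is determined by the non-secret part alone?*

This paper gives three answers for nondeterministic automata.

1. The worst-case depth is exactly $2^m-1$ for strong opacity and exactly $2^n-2^\sigma$ for weak opacity (Theorems 1 and 2). The extremal examples use linearly many events.
2. For every fixed non-secret part and every $K\ge1$, verifying strong opacity is either polynomial or coNP-hard, according to an explicit graph condition (Theorem 4). As $K$ grows, the answer changes at most once, from hard to easy.
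3. For fixed $m$, verifying strong opacity is PSPACE-complete up to $K=2^m-2$ and polynomial from $K=2^m-1$ on (Theorem 5). Weak opacity stays PSPACE-complete (Proposition 2).

Two tools are borrowed. The backward sets in Section III are those of the two-way observer [6], and the counter in Section IV adapts one of Ryzhikov [13]. Classifying a problem by a fixed regular object follows the approach of Hunt, Rosenkrantz and Szymanski [15].

## II. Preliminaries

A nondeterministic finite automaton (NFA) is written $G=(X,E,\delta,X_0)$, with $X_0\ne\emptyset$ and $E=E_o\,\dot\cup\,E_{uo}$. The projection $P$ erases the unobservable events. We have $X=X_S\,\dot\cup\,X_{NS}$, $n=|X|$, $\sigma=|X_S|$ and $m=|X_{NS}|\ge1$.

A *path* is a sequence $x_0e_1x_1\cdots e_\ell x_\ell$ with $x_j\in\delta(x_{j-1},e_j)$. It is a *run* if $x_0\in X_0$. Its *observation* is $P(e_1\cdots e_\ell)$, and it visits $x_j$ at *instant* $|P(e_1\cdots e_j)|$. The set of observations of runs is $O(G)$. The *estimate* of $\alpha$ is the set of last states of runs with observation $\alpha$. For a language $L$, let $\alpha^{-1}L=\{\beta\mid\alpha\beta\in L\}$.

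The *non-secret part* $N$ of $G$ consists of the states $X_{NS}$ and the transitions between them. We call $G$ an *extension* of $N$. An extension chooses its secret states, its initial states, any further events, and all transitions that touch a secret state.

We use one external result [14]. Deciding whether an NFA with accepting states accepts every word is PSPACE-complete over two letters and coNP-complete over one letter.

## III. Opacity Notions

This section states the four notions of [1] in a common form. A *window* is a pair $(\alpha,\beta)$ with $\alpha\beta\in O(G)$, and its *length* is $|\beta|$.

**Definition 1.** A window $(\alpha,\beta)$ is

- *weakly covered* if some run with observation $\alpha\beta$ visits a non-secret state at instant $|\alpha|$;
- *strongly covered* if some run with observation $\alpha\beta$ visits only non-secret states at all instants $\ge|\alpha|$.

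The NFA $G$ is *$K$-step weak (strong) opaque* if all windows of length at most $K$ are weakly (strongly) covered. It is *infinite-step weak (strong) opaque* if all windows are.

The usual definitions quantify only over runs that visit a secret state. This makes no difference, since any other run covers its own window.

Put $U=X$ in the weak case and $U=X_{NS}$ in the strong case. We define two sets.

- $A(\alpha)$ consists of the non-secret last states of those runs with observation $\alpha$ that visit only states of $U$ at instant $|\alpha|$.
- $B(\beta)$ consists of the states from which some path inside $U$ has observation $\beta$.

**Lemma 1.** We have $A(\alpha)\cap B(\beta)\neq\emptyset$ if and only if $(\alpha,\beta)$ is a covered window. Moreover, $B(e\beta)$ is determined by $e$ and $B(\beta)$.

*Proof.* A state in the intersection joins a run and a path into a covering run. Conversely, split a covering run at a non-secret state visited at instant $|\alpha|$. Finally, $B(e\beta)$ is the set of states from which a path inside $U$ with observation $e$ ends in $B(\beta)$. $\square$

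**Remark 1.** In the state-tree of [1] rooted at the estimate of $\alpha$, the node reached by $\beta$ has an empty second component exactly when $(\alpha,\beta)$ is not weakly covered. The same holds for secret-unvisited trees and strong covering, provided that the root's second component is $A(\alpha)$.

The root printed in [1] can be larger. Take initial state $0$, transitions $(0,a,1)$, $(1,u,2)$, $(0,b,2)$, unobservable $u$, and $X_S=\{1\}$. The printed root for the observation $a$ has second component $\{2\}$, although $A(a)=\emptyset$ and the secret is revealed. We therefore argue directly from Definition 1.

## IV. Step Bounds for Weak and Strong Opacity

This section determines how deep the trees must be. Let

$$D_w=2^n-2^\sigma=2^\sigma(2^m-1),\qquad D_s=2^m-1 .$$

**Theorem 1.** If an NFA is $D_w$-step weak opaque, then it is infinite-step weak opaque. If it is $D_s$-step strong opaque, then it is infinite-step strong opaque.

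*Proof.* In each case the bound is the number of subsets of $U$ that meet $X_{NS}$. Let $(\alpha,\beta)$ be an uncovered window of minimum length $D$. We show that $D$ is at most this number, and may assume $D\ge1$.

Write $\beta=e\gamma$. For $0\le j<D$, let $\gamma_j$ be the suffix of $\gamma$ of length $j$. It is the second component of a shorter window, which is covered. Hence $B(\gamma_j)$ meets $X_{NS}$.

It remains to show that these $D$ sets are distinct. Suppose that $B(\gamma_i)=B(\gamma_j)$ with $i<j$. Write $\gamma=\lambda\gamma_j$ and put $\gamma'=\lambda\gamma_i$. By Lemma 1,

$$B(\gamma')=B(\gamma),\qquad B(e\gamma')=B(\beta).$$

The window $(\alpha e,\gamma)$ is covered, so $A(\alpha e)$ meets $B(\gamma')$. Therefore $\alpha e\gamma'\in O(G)$, and $(\alpha,e\gamma')$ is a window. It is uncovered, since $A(\alpha)\cap B(e\gamma')=A(\alpha)\cap B(\beta)=\emptyset$. It is also shorter than $(\alpha,\beta)$, a contradiction. $\square$

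For the lower bounds we use a counter on the states $\{0,\dots,r-1\}$, with all events observable. Let $\mathrm{pre}_f(j)$ be the set of states having an $f$-transition to $j$, and extend $\mathrm{pre}_f$ to sets by union. For $0\le i<r$ and $1\le h<r$, define

$$
\mathrm{pre}_{c_i}(j)=\begin{cases}\{0,\dots,r-1\}&j<i,\\ \{0,\dots,i-1\}&j=i,\\ \{j\}&j>i,\end{cases}
\qquad
\mathrm{pre}_{d_h}(j)=\begin{cases}\{h\}&j=0,\\ \{j\}&j>0.\end{cases}
$$

The events $c_i$ form the reversal of the counter in [13, Theorem 4]. We introduce the events $d_h$ to replace $c_0$ when every state needs a predecessor.

Let $\nu(B)=\sum_{j\in B}2^j$. For every event $f$ and every set $B$,

$$\nu(\mathrm{pre}_f(B))\ge\nu(B)-1. \tag{1}$$

Indeed, $\mathrm{pre}_{c_i}$ gives the full set if $B$ has an element below $i$. Otherwise it subtracts one if $i\in B$, and changes nothing if $i\notin B$. The map $\mathrm{pre}_{d_h}$ can remove only the element $0$. Equality holds in (1) for $c_i$ when $i=\min B$, and for $d_h$ when $0,h\in B$.

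**Theorem 2.** For all $m,\sigma\ge1$, there are fully observable NFAs with $m$ non-secret and $\sigma$ secret states such that:

1. one has $2n-2$ events and is $(D_w-1)$-step but not $D_w$-step weak opaque;
2. the other has $m+2$ events and is $(D_s-1)$-step but not $D_s$-step strong opaque.

*Proof.* 1) Take the counter with $r=n$ and the events $c_1,\dots,c_{n-1},d_1,\dots,d_{n-1}$. Make all states initial and let $X_S=\{0,\dots,\sigma-1\}$. Every state has a predecessor under every event. Hence every word is an observation, and $A(\alpha)=X_{NS}$ for all $\alpha$.

A window $(\alpha,\beta)$ is thus uncovered exactly when $\nu(B(\beta))\le2^\sigma-1$. We have $\nu(B(\varepsilon))=2^n-1$ and $B(f\beta)=\mathrm{pre}_f(B(\beta))$. By (1), an uncovered window has length at least $2^n-2^\sigma$. This length is attained, since every value at least $2$ can be decreased by exactly one.

2) Let $N_m$ be the counter with $r=m$ and events $c_0,\dots,c_{m-1}$, together with two events $a,b$ that label a self-loop at every state. These two events are needed only in Section VI. Add $\sigma$ secret states, each with a transition to every state under every event. Make all states initial.

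Again every word is an observation and $A(\alpha)=X_{NS}$. A window is uncovered exactly when $B(\beta)=\emptyset$. By (1) and its equality case, the shortest such $\beta$ has length $2^m-1$. $\square$

**Example 1.** For $m=\sigma=1$, the first NFA has $B(c_1)=\{0,1\}$, $B(d_1)=\{1\}$ and $B(c_1d_1)=\{0\}$. It is $1$-step weak opaque, but observing $c_1d_1$ reveals that the system was in the secret state $0$ two steps earlier. $\square$

**Remark 2.** For $\sigma\ge1$, the bound $2^n-2$ of [6] is tight exactly when $\sigma=1$. The factor $|\hat X|$ in the strong bound of [7] is unnecessary. In the proof of Theorem 1, the cover of the shorter window certifies that the shortened word is still an observation, so the actual state never has to be tracked.

## V. Verification for Strong Opacity with a Fixed Non-Secret Part

This section fixes $N$ and $K\ge1$ and studies the following problem.

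> $\mathrm{Ver}(N,K)$: given an extension of $N$, decide whether it is $K$-step strong opaque.

All covers in this section are strong. For $Y\subseteq X_{NS}$, let $\mathcal L(Y)$ be the set of observations of paths in $N$ that start in $Y$. This language is prefix-closed, and $e^{-1}\mathcal L(Y)$ again has the form $\mathcal L(Y')$. We construct a labeled graph $H_K$ from $N$ alone.

**Step 1:** The vertices are the languages $\mathcal L(Y)$ with $Y\ne\emptyset$.

**Step 2:** Add an edge $V\xrightarrow{e}V'$ if $e^{-1}V\subseteq V'$ and these two languages contain the same words of length less than $K$.

**Step 3:** Mark the edge as *strict* if $e^{-1}V\neq V'$.

A strict edge represents the arrival, from the secret part, of a new explanation whose benefit appears only after at least $K$ further events. A *cycle* means a closed walk of positive length. The relevant conditions are:

- **(C1)** Some cycle contains a strict edge.
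- **(C2)** Some vertex is the start of a cycle and of a path containing a strict edge, and the two begin with different events.

**Example 2.** Let $N$ have a state $p$ with an $a$-loop and a state $q$ with an $a$-loop and a $b$-loop. The vertices are $a^*$ and $\{a,b\}^*$. The only strict edge of $H_1$ is $a^*\xrightarrow{a}\{a,b\}^*$, and neither condition holds.

If instead $N$ is the single transition $(p,a,q)$, then $H_1$ has a strict loop at $\{\varepsilon,a\}$, so (C1) holds. In both cases $H_2$ has no strict edge. $\square$

For an extension $G$, put $\Lambda(\alpha)=\mathcal L(A(\alpha))$. By Lemma 1, a window $(\alpha,\beta)$ is covered exactly when $\beta\in\Lambda(\alpha)$. Concatenating runs and paths gives

$$e^{-1}\Lambda(\alpha)\subseteq\Lambda(\alpha e),\qquad \Lambda(\alpha)\subseteq\alpha^{-1}O(G). \tag{2}$$

The *step* at an observation $\alpha e$ is the triple $(\Lambda(\alpha),e,\Lambda(\alpha e))$. An observation $\alpha$ is *settled* if $\Lambda(\alpha)=\alpha^{-1}O(G)$.

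**Proposition 1.** Let $G$ be an extension of $N$.

1. $G$ is $K$-step strong opaque if and only if $\Lambda(\varepsilon)\ne\emptyset$ and every step is an edge of $H_K$.
2. An observation $\alpha$ is settled if and only if $\Lambda(\alpha)\neq\emptyset$ and the steps at all observations properly extending $\alpha$ are non-strict edges.
3. $G$ is infinite-step strong opaque if and only if $\varepsilon$ is settled.

*Proof.* 1) ($\Longrightarrow$) Windows of length zero are covered, so $\Lambda(\alpha)$ is a vertex for every observation $\alpha$. Let $\gamma\in\Lambda(\alpha e)$ with $|\gamma|<K$. By (2), $(\alpha,e\gamma)$ is a window. It is covered, so $\gamma\in e^{-1}\Lambda(\alpha)$. Together with (2), this shows that the step is an edge.

($\Longleftarrow$) Use induction on the window length. Length zero is covered because all the languages $\Lambda(\alpha)$, $\alpha\in O(G)$, are vertices. For a window $(\alpha,e\gamma)$ of length at most $K$, induction gives $\gamma\in\Lambda(\alpha e)$. Since $|\gamma|<K$, the edge condition gives $e\gamma\in\Lambda(\alpha)$.

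2) If $\alpha$ is settled and $\alpha\beta\in O(G)$, then (2) gives

$$\Lambda(\alpha\beta)\subseteq(\alpha\beta)^{-1}O(G)=\beta^{-1}\Lambda(\alpha)\subseteq\Lambda(\alpha\beta). \tag{3}$$

These languages are equal and nonempty, so all later steps are non-strict edges. Conversely, non-strict edges give $\beta^{-1}\Lambda(\alpha)=\Lambda(\alpha\beta)\ne\emptyset$ for every observation $\alpha\beta$. Hence $\beta\in\Lambda(\alpha)$.

3) All windows are covered exactly when all observations are settled. By (3), this follows once $\varepsilon$ is settled. $\square$

The extensions that we construct are *simple*: every transition touching a secret state is observable, and no transition leads from $X_{NS}$ to $X_S$. Let $\mathcal S$ be the set of observations of runs that stay in $X_S$. Let $J(\alpha)$ be the set of last states of those runs with observation $\alpha$ whose only non-secret state is the last one. In particular, $J(\varepsilon)=X_0\cap X_{NS}$.

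**Lemma 2.** In a simple extension, $\Lambda(\varepsilon)=\mathcal L(J(\varepsilon))$ and

$$\Lambda(\alpha e)=e^{-1}\Lambda(\alpha)\cup\mathcal L(J(\alpha e)). \tag{4}$$

The extension is $K$-step strong opaque if $\Lambda(\alpha)\ne\emptyset$ for all $\alpha\in\mathcal S$ and the step at $\alpha e$ is an edge whenever $J(\alpha e)\ne\emptyset$. It is not even $0$-step strong opaque if $\Lambda(\alpha)=\emptyset$ for some $\alpha\in\mathcal S$.

*Proof.* A run that ends in $N$ either starts there or enters it once, by an observable event. It therefore visits only non-secret states at its last instant. Separating the runs that enter $N$ with the last observable event from the others gives (4). It also shows that $\Lambda(\alpha)\ne\emptyset$ for observations outside $\mathcal S$.

Under the stated assumptions, (4) makes every step with $J(\alpha e)=\emptyset$ a non-strict edge, and Proposition 1 applies. In the last assertion, the window $(\alpha,\varepsilon)$ is uncovered. $\square$

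**Theorem 3.** Let $K\ge1$. Every $K$-step strong opaque extension of $N$ is infinite-step strong opaque if and only if $H_K$ has no strict edge.

*Proof.* ($\Longleftarrow$) This follows from Proposition 1.

($\Longrightarrow$) Suppose that $\mathcal L(I)\xrightarrow{e}\mathcal L(Y)$ is strict. Make the states of $I$ initial, and add one secret initial state with $e$-transitions to all of $Y$. By Lemma 2, this extension is $K$-step strong opaque. Its step at $e$ is strict, so it is not infinite-step strong opaque. $\square$

Let $\kappa(N)$ be the least $K\ge1$ for which $H_K$ has no strict edge. Theorems 1 and 3 give $\kappa(N)\le2^m-1$.

The next two lemmas give the hard side of the dichotomy. In their constructions, all intermediate states of added paths are new and secret.

**Lemma 3.** Let $V$ be a vertex, and let the nonempty words $y_1,\dots,y_r,v$ form a prefix code. Suppose that $y_i^{-1}V=V$ for all $i$, that $v=v'e$, and that $v'^{-1}V\xrightarrow{e}V'$ is a strict edge. Then universality of NFAs over $r$ letters reduces in polynomial time to $\mathrm{Ver}(N,K)$.

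*Proof.* Write $V=\mathcal L(I)$ and $V'=\mathcal L(Y)$, and fix $\gamma\in V'\setminus v^{-1}V$. Let $\mathcal M$ be an NFA over $\{1,\dots,r\}$. Let $y(u)$ be the word obtained from $u$ by replacing each letter $i$ with $y_i$.

Make the states of $I$ initial and add two secret components.

- The first is a copy of $\mathcal M$, with its initial states, in which each $i$-transition is replaced by a path spelling $y_i$. From each accepting state, add a path spelling $v$ whose last event leads to every state of $Y$.
- The second is an initial state with cycles spelling the $y_i$ and an outgoing path spelling $v\gamma$.

Then $\mathcal S$ consists of the prefixes of the words $y(u)v\gamma$. For $\alpha\neq\varepsilon$, we have $J(\alpha)=Y$ if $\alpha=y(u)v$ with $u$ accepted, and $J(\alpha)=\emptyset$ otherwise.

By the prefix-code assumption, no word $y(u)v$ is a prefix of another. Hence (4) gives $\Lambda(\alpha)=\alpha^{-1}V$ for every proper prefix $\alpha$ of $y(u)v$. This language is nonempty, since $y(u)v\in V$. Also,

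$$\Lambda(y(u)v\beta)=\begin{cases}\beta^{-1}V'&\text{if $u$ is accepted},\\ (v\beta)^{-1}V&\text{otherwise}.\end{cases}$$

If $\mathcal M$ is universal, Lemma 2 shows that the extension is $K$-step strong opaque. If $u$ is rejected, then $\Lambda(y(u)v\gamma)=\emptyset$, and it is not. $\square$

**Lemma 4.** If (C1) holds, then $\mathrm{Ver}(N,K)$ is coNP-hard.

*Proof.* Take a cycle $V_0\xrightarrow{e_1}V_1\to\cdots\xrightarrow{e_c}V_c=V_0$ whose first edge is strict. Fix $\gamma\in V_1\setminus e_1^{-1}V_0$. By repeating the cycle, we may assume $c>|\gamma|$. Put $y=e_1\cdots e_c$ and write $V_i=\mathcal L(Y_i)$.

Given a unary NFA $\mathcal M$, make the states of $Y_0$ initial and add two secret components.

- The first is a copy of $\mathcal M$, with its initial states, in which each transition is replaced by a path spelling $y$. From each accepting state, add another path spelling $y$, whose $i$-th event also leads to every state of $Y_i$.
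- The second is an initial state with a cycle spelling $y$ and an outgoing path spelling $e_1\gamma$.

Thus $J(y^ke_1\cdots e_i)=Y_i$ for $1\le i\le c$ if $\mathcal M$ accepts the word of length $k$. For every other nonempty word, $J$ is empty. The set $\mathcal S$ consists of the prefixes of the words $y^ke_1\gamma$.

If $\mathcal M$ is universal, (4) gives $\Lambda(y^ke_1\cdots e_i)=V_i$ for all $k$ and $i$. For a prefix $\beta$ of $\gamma$, (2) gives $\Lambda(y^ke_1\beta)\supseteq\beta^{-1}V_1\ne\emptyset$. By Lemma 2, the extension is $K$-step strong opaque.

Otherwise, let $k$ be the least rejected length. Then $\Lambda(y^k)=V_0$, and $J$ is empty on all extensions of $y^k$ by between $1$ and $c$ events. Hence $\Lambda(y^ke_1\gamma)=(e_1\gamma)^{-1}V_0=\emptyset$, and the extension is not opaque. $\square$

On the easy side, all but linearly many observations of an opaque system are settled.

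**Lemma 5.** Suppose that neither (C1) nor (C2) holds. Let $H_K$ have $\mu$ vertices, and let $N$ have $k$ observable events. Then a $K$-step strong opaque extension with $n$ states has at most $k^\mu(n\mu^2+\mu)$ unsettled observations.

*Proof.* By Proposition 1, every observation traces a path in $H_K$. The unsettled observations are exactly the proper prefixes of observations whose last step is strict. Let $w_1\cdots w_\ell$ have a strict last step, and put $\Lambda_t=\Lambda(w_1\cdots w_t)$.

Suppose that $\Lambda_s$ lies on a cycle, with $s<\ell$. Choose such a cycle of length $c\le\mu$, and let $y$ be its label. Let $t\ge s$ be the first index for which $\Lambda_t\to\Lambda_{t+1}$ is strict.

The edges of the cycle are non-strict, since (C1) fails. Since (C2) fails, a path that starts on the cycle and contains a strict edge must begin with the cycle's event. A non-strict edge is determined by its source and its event. Therefore $\Lambda_s,\dots,\Lambda_t$ follow the cycle, and $w_{s+1}\cdots w_{t+1}$ is a prefix of $yyy\cdots$.

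We claim that $t-s<nc$. Suppose otherwise, and put $e=w_{t+1}$. Take any $q\in A(w_1\cdots w_{t+1})$ and a run witnessing this membership. Choose one state of the run at each of the instants $s,s+c,\dots,s+nc$. Two of these states coincide.

Delete the part of the run between them. By periodicity, the new observation is $w_1\cdots w_{t'+1}$, where $s\le t'<t$ and $t'\equiv t\pmod c$. The states at the last instant are unchanged, so $q\in A(w_1\cdots w_{t'+1})$. Consequently,

$$\mathcal L(\{q\})\subseteq\Lambda_{t'+1}=e^{-1}\Lambda_{t'}=e^{-1}\Lambda_t .$$

This holds for every $q$, which contradicts the strictness of $\Lambda_t\to\Lambda_{t+1}$. The claim follows.

A vertex on no cycle occurs at most once on the path. No vertex is the source of two strict steps of the path, since (C1) fails. The path therefore splits into at most $\mu$ single steps from vertices on no cycle, and at most $\mu$ stretches of length at most $n\mu$. Hence $\ell\le n\mu^2+\mu$.

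Finally, the unsettled observations form a tree under the prefix order. If $\Lambda(\alpha)$ lies on a cycle, then $\alpha$ has at most one child in this tree, since (C2) fails. Each branch contains at most $\mu$ other nodes, and each of these has at most $k$ children. So there are at most $k^\mu$ unsettled observations of each length. $\square$

**Theorem 4.** Fix $N$ and $K\ge1$. If (C1) or (C2) holds in $H_K$, then $\mathrm{Ver}(N,K)$ is coNP-hard. Otherwise it is solvable in polynomial time.

*Proof.* Lemma 4 handles (C1). Suppose that (C2) holds at $V$ and (C1) fails. The cycle's label $y$ then satisfies $y^{-1}V=V$. Cut the other path after its first strict edge, and let $v$ be its label. The words $y$ and $v$ begin with different events, so Lemma 3 applies with $r=1$.

Now suppose that neither condition holds. Reject if $\Lambda(\varepsilon)=\emptyset$. Otherwise explore the observations from $\varepsilon$ as follows.

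**Step 1:** If the current observation $\alpha$ is settled, do not explore beyond it.

**Step 2:** Otherwise, for each observation $\alpha e$, reject if its step is not an edge of $H_K$, and explore $\alpha e$ if it is.

**Step 3:** Reject if the number of unsettled observations met exceeds the bound in Lemma 5. Accept if the exploration finishes.

If the algorithm accepts, every step either was checked or lies beyond a settled observation. By Proposition 1, the input is opaque. Conversely, an opaque input is accepted, by Proposition 1 and Lemma 5. The running time is bounded below. $\square$

**Complexity Analysis.** The algorithm examines $O(n|E_o|)$ observations, with a constant depending on $N$. It stores the estimate and $A(\alpha)$ for each. The set $A(\alpha e)$ is obtained by taking the non-secret $e$-successors of the estimate and closing them under the unobservable transitions of $N$.

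The observation $\alpha$ is settled exactly when every observation of a path from its estimate belongs to $\mathcal L(A(\alpha))$. As in [9], [10], this is a reachability test in the product of $G$ with the subset automaton of $N$. It takes time $2^m\,\mathrm{poly}(|G|)$. The total time is therefore polynomial, with a degree independent of $N$ and $K$.

**Corollary 1.** Every $N$ has a computable integer $\tau(N)$, with $1\le\tau(N)\le\kappa(N)\le2^m-1$, such that $\mathrm{Ver}(N,K)$ is coNP-hard for $1\le K<\tau(N)$ and polynomial for $K\ge\tau(N)$.

*Proof.* The graphs $H_K$ are computable, and $H_{K+1}$ is a subgraph of $H_K$ with the same notion of strictness. Let $\tau(N)$ be the least $K\ge1$ for which both conditions fail. Both fail at $K=\kappa(N)$. $\square$

**Example 3.** The first automaton in Example 2 has $\tau=1$ and $\kappa=2$. Verification can thus become easy before $K$-step and infinite-step opacity coincide.

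For the second automaton, $\mathrm{Ver}(N,1)$ is coNP-complete. Hardness follows from Theorem 4. For membership, any observed event other than $a$ is a violation that can be found by reachability. If there is none, the estimates along $a^*$ repeat within $2^n$ steps. A violating window can then be specified by an exponent of $O(n)$ bits and checked by Boolean matrix powering. Hence coNP-hardness in Theorem 4 cannot be replaced by PSPACE-hardness unless $\mathrm{coNP}=\mathrm{PSPACE}$. $\square$

## VI. Verification with a Fixed Number of Non-Secret States

This section locates the transition when only $m$ is fixed, and compares it with weak opacity. All problems below are in PSPACE. To see this, guess an uncovered window event by event, storing the current estimate and the states reachable from $A(\alpha)$ inside $U$, and apply Savitch's theorem.

**Proposition 2.** For every $N$ and every $K\in\mathbb N\cup\{\infty\}$, deciding $K$-step weak opacity of extensions of $N$ is PSPACE-complete. The same holds for $0$-step strong opacity.

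*Proof.* Let $\mathcal M$ be an NFA over two observable events $a,b$ that do not occur in $N$. Enlarge it to an NFA $\mathcal M'$ over $E_o$ that also accepts every word containing another event. Add $\mathcal M'$, with its initial states, as a secret component.

Fix $q\in X_{NS}$. For every transition of $\mathcal M'$ into an accepting state, add a transition with the same source and event into $q$. Make $q$ initial exactly when $\mathcal M'$ accepts $\varepsilon$. Finally, add a secret initial state $z$. Under every observable event, let $z$ and every non-secret state have a transition to $z$.

Every word is now an observation. In both the weak and the strong case, $A(\alpha)\neq\emptyset$ exactly when $\mathcal M'$ accepts $\alpha$. Every non-secret state can continue with every word, through $z$. Each of the stated properties therefore holds exactly when $\mathcal M$ is universal. $\square$

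In particular, the hard range in Corollary 1 also includes $K=0$.

**Theorem 5.** Fix $m\ge1$ and $K\ge0$. For NFAs with $m$ non-secret states, deciding $K$-step strong opacity is PSPACE-complete if $K\le2^m-2$. If $K\ge2^m-1$, it is solvable in time $2^m\,\mathrm{poly}(|G|)$, uniformly in $m$ and $K$.

*Proof.* For $K\ge2^m-1$, Theorem 1 and Proposition 1 reduce the problem to testing whether $\varepsilon$ is settled. The case $K=0$ is covered by Proposition 2.

Let $1\le K\le2^m-2$, and take the non-secret part $N_m$ from Theorem 2. By Theorems 2 and 3, its graph $H_K$ has a strict edge $V\xrightarrow{e}V'$. The events $a$ and $b$ act as the identity on $N_m$, so $a^{-1}V=b^{-1}V=V$. Exchanging their names if necessary, assume $e\ne b$. Then $\{ba,bb,e\}$ is a prefix code, and Lemma 3 with $r=2$ gives PSPACE-hardness. $\square$

**Remark 3.** The time bounds in [1] and [5] grow with $K$, while those in [7] and [8] are independent of $K$. Theorem 5 shows that, for fixed $m$, a longer horizon makes strong opacity easier to verify. Three non-secret states give a PSPACE-complete problem at $K=6$ and a polynomial one at $K=7$.

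## VII. Conclusions and Future Works

For NFAs, the exact step bounds are $2^m-1$ for strong opacity and $2^\sigma(2^m-1)$ for weak opacity. The non-secret part determines a single horizon at which verifying strong opacity changes from coNP-hard to polynomial. Weak opacity remains PSPACE-complete for every non-secret part and every horizon.

Both coNP-complete and PSPACE-complete problems occur on the hard side of Theorem 4. We have not determined the boundary between them, or whether these are the only possibilities. The extremal examples are nondeterministic, and the exact bounds for partially observed deterministic automata are left for future work.
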